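# Quantile Bandits Without a Trusted Curator: A Sharp Lower Bound and Two Private Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolakakis, Kalogerias, Sheffet and Sarwate showed that the arm with the highest quantile can be identified under differential privacy at a cost independent of the reward support, although a quantile cannot be estimated at such a cost. Their algorithm compares raw rewards of different arms. We prove that this access is necessary. Suppose that each arm's rewards stay with their own holder, and that the holders interact freely through an $(\epsilon,\rho)$-differentially private transcript. On an infinite support, identification with gap $\Delta$ and error probability $\delta$ then takes at least $(1-2\delta)/(4\Delta\rho)$ pulls, for every finite $\epsilon$. For two arms this bound is attained, with its constant, as $\rho\to0$. On a large finite support $\mathcal X$, the cost is $\Omega(\log^*|\mathcal X|\log(1/\rho)/(\epsilon\Delta))$ for small $\rho$, which is within a logarithmic factor of the cost of estimating a quantile.

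## I. Introduction

In a quantile bandit problem, a learner samples from $K$ unknown distributions and seeks the one with the largest $q$-quantile. When rewards describe individuals, the learner should also be differentially private (DP). This is harder to arrange for quantiles than for means, because the cost of releasing a private quantile grows without bound with the size of the support [9].

Nikolakakis et al. [1] avoid this obstacle by releasing only comparisons between arms. If all gaps are at least $\Delta$, their $\epsilon$-DP algorithm pulls each suboptimal arm

$$O\left(\Big(\frac1{\Delta^2}+\frac K{\epsilon\Delta}\Big)\log\Big(\frac K\delta\log\frac1\Delta\Big)\right)\tag{1}$$

times, on any support. They suggest that the separation between identification and estimation may be useful for other private algorithms. In this paper we determine a limit of that separation.

The statistic behind (1) interleaves the raw rewards of two arms, so it needs a curator who sees both. We call an algorithm *curator-free* if rewards of different arms meet only through private messages. This model covers two common situations:

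1. Arms are treatments given at different hospitals, or services run by different companies. Each institution may process its own records but may not share them.
2. A single learner privatizes the rewards of each arm separately and post-processes the results. The private algorithms for means in [5], [6] have this form.

We write $\rho$ for the additive privacy parameter and reserve $\delta$ for the error probability. Our contributions are as follows.

- We prove an *indistinguishability bound* for two-party protocols (Theorem 1). On a large ordered set, two parties with $L$ records each can tell whose records are larger with advantage at most $2L\rho+o(1)$. This holds even if the two samples are completely separated, and for any amount of interaction.
- We derive a *lower bound for curator-free quantile bandits* (Theorem 2, Corollary 1). On infinite supports it equals $(1-2\delta)/(4\Delta\rho)$, so no budget $T$ suffices under the usual requirement $\rho\ll1/T$. On finite supports it grows with $\log^*|\mathcal X|$, as the cost of estimation does.
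- We give an *elimination algorithm* that nearly matches the bound on finite supports (Theorem 3). It estimates only $O(\log K)$ quantiles in expectation.
- We give a second algorithm that *attains the constant* on infinite supports (Theorem 4). The constant is exact for two arms, and tends to $1/(4\Delta)$ for every $K$ as $\delta\to0$. This algorithm publishes randomly chosen raw rewards, and the lower bound shows that asymptotically nothing does better.

### A. Prior Work

Non-private quantile bandits were studied in [1]–[3]. Lau and Scarlett [4] restrict the feedback to one bit per pull, and show that threshold queries force a logarithmic dependence on the reward range. We place no restriction on communication.

*1) Comparison with two-party lower bounds.* McGregor et al. [7] separated two-party from central privacy and showed that pure privacy bounds the information cost of a protocol. The result closest to ours is by Haghifam et al. [8]. They use this connection to prove an $\Omega(\log\log|\mathcal X|/\epsilon)$ bound for a two-party decision problem about thresholds. That route is closed when $\rho>0$: privacy no longer bounds the information cost independently of $\mathcal X$, and Theorem 3 shows that a $\log\log|\mathcal X|$ bound is false for our problem. We know of no earlier support-dependent lower bound for comparing quantiles under approximate privacy.

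*2) Prior work on private quantile estimation.* Bun et al. [9] proved that privately finding an *interior point*, a value between the smallest and largest records, takes $\Omega(\log^*|\mathcal X|)$ records. Alon et al. [10] extended this to improper learning of thresholds, and Dharangutte and Sanyal [11] widened the range of $\rho$. Cohen et al. [12] gave a nearly matching algorithm. These lower bounds do not transfer directly, because a comparison need not locate either input. For example, two elements of $\mathcal X$ can be compared by exchanging $O(\log\log|\mathcal X|)$ hashed bits [13].

We take the use of Ramsey's theorem from [10], the cut-and-paste identity from [14], and the reduction of quantiles to interior points from [9]. The final step of Theorem 1 adapts the classical impossibility proof for perfectly private two-party computation [15]. The step we add turns differential privacy into almost perfect secrecy on a suitable subset, while preserving the product structure of the protocol.

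## II. Problem Statement

There are $K\ge2$ arms with rewards in a Borel set $\mathcal X\subseteq\mathbb R$. Arm $a$ has CDF $F_a$, left limits $F_a(x^-)$, and quantile function $F_a^{-1}(p)=\inf\{x:F_a(x)\ge p\}$. Fix $q\in(0,1)$. We assume that $i^*=\arg\max_aF_a^{-1}(q)$ is unique.

**Definition 1** (Gap [1]). The gap of arm $i\ne i^*$ is
$$\Delta_i=\sup\{u\ge0:F_i^{-1}(q+u)\le F_{i^*}^{-1}(q-u)\}.$$
For $0<\Delta<\min\{q,1-q\}$, let $\mathcal C_\Delta$ be the class of instances on $\mathcal X$ whose gaps are all at least $\Delta$.

As in [1], the rewards form a table $(X^a_n)$, and pulling arm $a$ at time $n$ reads the entry $X_n^a$. Two tables are *neighbors* if they differ in one entry.

**Definition 2.** A *curator-free algorithm* is run on a public board by $K$ holders with independent private coins. Rewards of arm $a$ are seen only by holder $a$. A holder's messages may depend on its own rewards, its own coins and the board. The board and public coins determine who speaks, which arm is pulled, when to stop and what to output. Almost surely, finitely many messages are sent before the next pull or the stop.

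The *transcript* consists of all messages, all pulled indices and the output. The algorithm is $(\epsilon,\rho)$-DP if
$$\mathbb P(\text{transcript}\in E\mid \mathbf X)\le e^\epsilon\,\mathbb P(\text{transcript}\in E\mid \mathbf X')+\rho$$
for all events $E$ and all neighboring tables $\mathbf X,\mathbf X'$.

Throughout, $\epsilon>0$ and $\delta\in(0,1/2)$. Let $T^*$ be the least $T$ for which some curator-free $(\epsilon,\rho)$-DP algorithm has the following property: on every instance of $\mathcal C_\Delta$, with probability at least $1-\delta$, it stops within $T$ pulls and outputs $i^*$. The algorithm may know all parameters, including $\Delta$.

We write $\log^*z$ for the number of applications of $\log_2$ needed to bring $z$ to at most $1$, and set $\log^*\infty=\infty$.

## III. Indistinguishability Bound

Our main tool concerns two parties. Alice holds $x\in\mathcal Y^L$ and Bob holds $y\in\mathcal Y^L$, where $\mathcal Y$ is totally ordered. They run a randomized protocol that terminates almost surely, with messages in standard Borel spaces.

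Let $P_{x,y}$ be the law of the transcript, and let $P_{\sigma,\sigma'}$ be its law for independent inputs $x\sim\sigma$ and $y\sim\sigma'$. Privacy refers to changing one of the $2L$ coordinates. We write $x<y$ if every coordinate of $x$ is smaller than every coordinate of $y$.

**Theorem 1** (Indistinguishability Bound). *There is an absolute constant $c_0$ with the following property. Let $L\ge1$, $C\ge1$, $\rho\ge0$ and $\eta\in(0,1)$, and suppose that*
$$\log^*|\mathcal Y|\ge 2L+\log^*(CL/\eta)+c_0.\tag{2}$$
*For every $(\ln C,\rho)$-DP protocol there are finitely supported distributions $\sigma_1,\sigma_2$ on $\mathcal Y^L$ such that $x<y$ whenever $x\in\operatorname{supp}\sigma_1$ and $y\in\operatorname{supp}\sigma_2$, and*
$$d_{\rm TV}(P_{\sigma_1,\sigma_2},P_{\sigma_2,\sigma_1})\le 2L\rho+\eta .$$

The multiplicative parameter $C$ affects only how large $\mathcal Y$ must be. The term $2L\rho$ is the expected number of records disclosed if each is published with probability $\rho$.

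The proof is in Appendix A and has three steps. First we discard transcript mass $2L\rho$, so that what remains obeys a pointwise likelihood bound. Next we find a subset of $\mathcal Y$ on which the remainder, after averaging, depends only on which party has the larger input. Finally, the product structure of protocols shows that it cannot depend even on that.

## IV. A Lower Bound for Curator-Free Best-Arm Identification

### A. Hard Instances

Suppose that $\mathcal X$ is finite, with smallest element $x_{\min}$ and largest element $x_{\max}$. Put $\mathcal Y=\mathcal X\setminus\{x_{\min},x_{\max}\}$. For $x\in\mathcal Y^L$, let $\nu_x$ place

- mass $q-\Delta$ at $x_{\min}$,
- mass $2\Delta/L$ at each of $x_1,\dots,x_L$, and
- mass $1-q-\Delta$ at $x_{\max}$.

In the instance $I(x,y)$, arm 1 has law $\nu_x$, arm 2 has law $\nu_y$, and all other arms always return $x_{\min}$.

For $|p-q|<\Delta$, the $p$-quantile of $\nu_x$ is a coordinate of $x$. Hence $I(x,y)\in\mathcal C_\Delta$ with best arm 2 if $x<y$, and with best arm 1 if $y<x$.

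### B. Analysis

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Let $\rho\in(0,1)$ and $\eta\in(0,1-2\delta)$, and let $L$ be a positive integer with*
$$\log^*|\mathcal X|\ge2L+\log^*\frac{L(1+\epsilon)}{\eta\Delta\rho}+c_1.\tag{3}$$
*Then*
$$T^*\ge\frac{L}{2\Delta(e^\epsilon-1)}\ln\left(1+\frac{(e^\epsilon-1)(1-2\delta-\eta)}{2L\rho}\right).\tag{4}$$

*Proof.* By passing to a subset that satisfies (3), we may assume that $\mathcal X$ is finite. Fix an algorithm that succeeds with budget $T$, and halt it before any $(T+1)$-th pull. Halting is post-processing, so privacy is preserved. The right side of (4) is at most $1/(4\Delta\rho)$, so we may assume $T\le1/(4\Delta\rho)$.

We build a two-party protocol that runs the algorithm on $I(x,y)$. Alice privately draws $T$ independent labels from $\{\min,1,\dots,L,\max\}$ with the probabilities of Section IV-A. She forms row 1 of the table by replacing each label $j$ with $x_j$. Bob forms row 2 from $y$ in the same way and plays holder 2. Alice plays the other holders and posts the public coins.

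Suppose that $x$ and $x'$ differ only in coordinate $i$. Let $H\sim\mathrm{Bin}(T,2\Delta/L)$ count Alice's labels equal to $i$. Given all labels, the two tables differ in at most $H$ entries. Applying privacy $H$ times gives multiplicative factor $e^{\epsilon H}\le e^{\epsilon T}$ and additive term $\rho(e^{\epsilon H}-1)/(e^\epsilon-1)$. Moreover,
$$\mathbb E\,e^{\epsilon H}=\Big(1+\tfrac{2\Delta}L(e^\epsilon-1)\Big)^T\le \exp\Big(\tfrac{2\Delta T}{L}(e^\epsilon-1)\Big).$$
The same argument applies to Bob. Averaging over the labels, the protocol is $(\ln C,\rho')$-DP with
$$C=e^{\epsilon T},\qquad \rho'=\frac{\rho}{e^\epsilon-1}\left[\exp\Big(\frac{2\Delta T}{L}(e^\epsilon-1)\Big)-1\right].$$

Our bound on $T$ gives $\log_2(CL/\eta)\le L(1+\epsilon)/(\eta\Delta\rho)$. Thus (3) implies (2) for a suitable $c_1$, and Theorem 1 supplies $\sigma_1$ and $\sigma_2$. The algorithm outputs arm 2 with probability at least $1-\delta$ under $P_{\sigma_1,\sigma_2}$, and at most $\delta$ under $P_{\sigma_2,\sigma_1}$. Therefore
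$$1-2\delta\le2L\rho'+\eta .$$
Solving for $T$ gives (4). ∎

**Corollary 1.**

*(a) If $\mathcal X$ is infinite, then for every $\epsilon>0$,*
$$T^*\ge\frac{1-2\delta}{4\Delta\rho}.$$
*In particular, $T^*=\infty$ when $\rho=0$.*

*(b) Let $\ell=\log^*|\mathcal X|$ be finite and larger than an absolute constant. If $\epsilon\le1$, $\delta\le1/4$ and $\log^*(1/(\Delta\rho))\le\ell/4$, then*
$$T^*\ge\frac{\ell}{16\,\epsilon\Delta}\ln\Big(1+\frac{\epsilon}{4\ell\rho}\Big).$$

*Proof.* For (a), let $L\to\infty$ in (4) and then let $\eta\to0$. An $(\epsilon,0)$-DP algorithm is $(\epsilon,\rho)$-DP for all $\rho>0$, which gives the last claim.

For (b), take $L=\lceil\ell/4\rceil$ and $\eta=1/4$. The right side of (3) is then at most $3\ell/4+\log^*\ell+O(1)\le\ell$. Now use $\ell/4\le L\le\ell/2$ and $\epsilon\le e^\epsilon-1\le2\epsilon$ in (4). ∎

**Remark 1.** Atoms play no essential role. When $\mathcal X=[0,1]$, replace the finitely many points used above by uniform distributions on disjoint short intervals, and include the position within the interval in each label. The proof is unchanged, so part (a) also holds for rewards with densities.

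## V. Private Algorithms for Curator-Free Identification

### A. Differential Privacy and Thresholds

Both algorithms let one holder publish a threshold, after which holders report noisy values of their CDFs at that threshold. We need two lemmas, proved in Appendix B. The last clause of the first handles arms that share an atom.

**Lemma 1.** *For each instance in $\mathcal C_\Delta$ there is $t\in\mathbb R$ such that $F_{i^*}(t^-)\le q-\Delta$ and $F_i(t)\ge q+\Delta$ for all $i\ne i^*$. If $F_{i^*}(t)\ge q$, then also $F_i(t^-)\ge q$ for all $i\neq i^*$.*

The *$(p_1,p_2)$-slice* of a sample of size $n$ is the multiset of order statistics with ranks in $(np_1,np_2]$. It has at least $n(p_2-p_1)-1$ elements.

**Lemma 2.** *(a) Changing one sample replaces at most one element of the multiset of order statistics in any fixed range of consecutive ranks.*

*(b) For $n$ i.i.d. samples from $F$, with probability at least $1-2e^{-2ns^2}$, every interior point $\theta$ of the $(p_1,p_2)$-slice satisfies $F(\theta)>p_1-s$ and $F(\theta^-)<p_2+s$.*

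### B. Pivot Elimination

Let $\mathcal M$ be an $(\epsilon,\rho)$-DP algorithm that returns an interior point of any $w$ records from $\mathcal X$ with probability at least $1-1/(24K)$. Returning a random record achieves this with $w=\lceil1/\rho\rceil$ on any support. For finite $\mathcal X$ and $\epsilon\le1$, Cohen et al. [12] achieve failure probability $\beta$ with
$$w=O\Big(\frac{\ell}{\epsilon}\log^2\frac{\ell}{\beta\rho}\Big),\qquad \ell=\log^*|\mathcal X|.\tag{5}$$

> **Algorithm 1** (Pivot Elimination). Start with $S=\{1,\dots,K\}$ and repeat:
>
> 1. Choose a pivot $c\in S$ uniformly and pull it $n_1$ times. Its holder applies $\mathcal M$ to the $w$ smallest elements of the $(q+\frac{5\Delta}8,q+\frac{7\Delta}8)$-slice, in random order, and publishes the result $\theta$.
> 2. Pull each $b\in S\setminus\{c\}$ a further $n_0$ times. Its holder publishes $\tilde F_b(\theta)$ and $\tilde F_b(\theta^-)$, the empirical values from this batch plus independent $\mathsf{Lap}(2/(\epsilon n_0))$ noise.
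> 3. Let $S'=\{b\in S\setminus\{c\}:\tilde F_b(\theta)<q+\Delta/4\}$. If $S'\ne\emptyset$, set $S\leftarrow S'$.
> 4. If $S'=\emptyset$, stop. Output some $b\in S\setminus\{c\}$ with $\tilde F_b(\theta^-)<q-\Delta/2$, or output $c$ if there is none.

**Theorem 3.** *Algorithm 1 is curator-free and $(\epsilon,\rho)$-DP. With suitable $n_0,n_1$ it shows that, for $\delta=1/4$,*
$$T^*=O\left(K\log K\Big(\frac1{\Delta^2}+\frac1{\epsilon\Delta}\Big)+\frac{w\log K}{\Delta}\right).$$

*Proof.* A table entry is read in at most one batch, and the board determines that batch before it starts. Each batch is used for a single release. That release is $(\epsilon,\rho)$-DP by Lemma 2(a) or by the Laplace mechanism. Privacy follows.

Call a round *good* if all its noisy values have error less than $\Delta/4$ and
$$F_c(\theta)>q+\Delta/2,\qquad F_c(\theta^-)<q+\Delta .$$
By Lemma 2(b), Hoeffding's inequality and the Laplace tail bound, we can take
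$$n_1=O(w/\Delta+\Delta^{-2}\log K),\qquad n_0=O\big((\Delta^{-2}+(\epsilon\Delta)^{-1})\log K\big)$$
so that each round is good with conditional probability at least $1-1/(8K)$. There are at most $K$ rounds, so all are good with probability at least $7/8$.

Consider a good round with $i^*\in S$, and take $t$ from Lemma 1.

- Suppose $c=i^*$. Then $\theta\ge t$, and every other arm has $F_b(\theta)\ge q+\Delta$ and $F_b(\theta^-)\ge q$. The algorithm outputs $i^*$.
- Suppose $c\ne i^*$. Then $\theta\le t$. If $F_{i^*}(\theta)<q$, then $i^*\in S'$. Otherwise $\theta=t$ and the last clause of Lemma 1 applies. In that case either $i^*\in S'$, or $S'=\emptyset$ and $i^*$ alone passes the test in step 4.

Thus the output is correct if all rounds are good.

To count pulls, end the process after the first round that is not good. A good round removes every $b$ with $F_b^{-1}(q+\Delta/2)\le F_c^{-1}(q+\Delta/2)$. So each round ends the process or at least halves $|S|$ with conditional probability at least $1/2$. For each $j$, the expected number of rounds with $2^{-j-1}K<|S|\le2^{-j}K$ is therefore at most 2.

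The expected number of pulls is at most $4Kn_0+2(1+\log_2K)n_1$. By Markov's inequality, eight times this number is exceeded with probability at most $1/8$. ∎

Take two arms, $\delta=1/4$ and $\rho\le(\epsilon/\ell)^2$. Under the hypotheses of Corollary 1(b), Theorem 3 and (5) give
$$\Omega\left(\frac{\log^*|\mathcal X|\,\log(1/\rho)}{\epsilon\Delta}\right)\le T^*\le O\left(\frac1{\Delta^2}+\frac{\log^*|\mathcal X|\,\log^2(1/\rho)}{\epsilon\Delta}\right).\tag{6}$$
The term $\Delta^{-2}$ is the non-private cost [1].

### C. The Sharp Constant for Infinite Supports

**Theorem 4.** *Let $\mathcal X$ be infinite, and fix $K,q,\Delta,\epsilon,\delta$. Then*
$$\frac{1-2\delta}{4\Delta}\le\liminf_{\rho\to0}\rho T^*\le\limsup_{\rho\to0}\rho T^*\le\frac{1-\frac K{K-1}\delta}{4\Delta}.$$
*For $K=2$ the limit exists and equals $(1-2\delta)/(4\Delta)$.*

The algorithm below publishes raw rewards at a rate that increases with time. It can afford this because, on every table, it is increasingly likely to have stopped already.

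Its parameters are $0<s<\min\{\Delta/10,\delta/2\}$ and positive integers $R,R_0,n_0,n_1$ with $R_0\le R-K$. Let $\psi$ clip its argument to $[q-\Delta,q+\Delta]$, and put
$$h_r=\frac1{2(1-s)(R-r+1)}.$$
Note that $Kh_r\le1$ for $r\le R_0$.

> **Algorithm 2** (Scheduled Disclosure). Pull each arm $n_0$ times. Holder $b$ keeps the empirical CDF $\hat F_b$ of this pilot sample. For $r=1,\dots,R_0$:
>
> 1. Choose $c\in\{1,\dots,K\}$ uniformly and pull it $n_1$ times. With probability $1-Kh_r$, skip to the next round.
> 2. Holder $c$ publishes a uniform element $\theta$ of the $(q-\Delta+6s,\,q+\Delta-6s)$-slice of this batch.
> 3. Every holder $b$ publishes $\tilde F_b(\theta)$ and $\tilde F_b(\theta^-)$, the pilot values plus independent $\mathsf{Lap}(2R/(\epsilon n_0))$ noise.
> 4. Stop if (i) $\tilde F_c(\theta)<q-\Delta+4s$, or (ii) at most one arm has $\tilde F_b(\theta)<q-\Delta+2s$. On stopping, output a minimizer of $\psi(\tilde F_b(\theta))+\psi(\tilde F_b(\theta^-))$.
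>
> If no round stops, output a uniformly random arm.

*Proof of Theorem 4.* The lower bound is Corollary 1(a). For the upper bound, choose $n_0$ so large that each of the following holds with probability at least $1-s/2$:

- All $2KR_0$ noise variables have magnitude at most $s/10$.
- For i.i.d. rewards, $\|\hat F_b-F_b\|_\infty\le s/10$ for every $b$.

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [17], $n_0$ can be chosen independently of $\rho$ and of the instance. Let
$$n_1=\left\lceil\frac{1}{2\Delta-12s}\Big(1+\frac1{2(1-s)R\rho}\Big)\right\rceil ,$$
so that the slice has size $w\ge1/(2(1-s)R\rho)$.

*Stopping.* Fix an arbitrary table. Consider the two arms with the largest values of $\hat F_b^{-1}(q-\Delta+3s)$, breaking ties arbitrarily. Given that round $r$ is reached, with probability at least $2h_r(1-s)$ one of these two publishes $\theta$ and all noise in that round has magnitude at most $s$.

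If (i) then fails, we have $\hat F_c(\theta)\ge q-\Delta+3s$. By the choice of $c$, the same inequality holds for all arms except at most one, so (ii) holds. Thus round $r$ stops with conditional probability at least $1/(R-r+1)$. Multiplying over rounds gives
$$\mathbb P(\text{no stop in rounds }1,\dots,r-1)\le\frac{R-r+1}{R}.\tag{7}$$

*Privacy.* A pilot entry enters at most $2R$ noisy values, each of sensitivity $1/n_0$. By composition, the transcript is $\epsilon$-DP in that entry.

Now change an entry of arm $a$ in a column of round $r$. By Lemma 2(a), the two executions can be coupled to agree unless round $r$ is reached, arm $a$ publishes, and the one differing slice element is drawn. By (7), this has probability at most
$$\frac{R-r+1}R\cdot\frac{h_r}{w}=\frac1{2(1-s)Rw}\le\rho .$$

*Correctness.* As $\rho\to0$ we have $n_1\to\infty$. So for small $\rho$, by Lemma 2(b), the following holds with probability at least $1-2s$: every noisy value is within $s/5$ of the true CDF value, and every published $\theta$ satisfies
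$$F_c(\theta)>q-\Delta+5s,\qquad F_c(\theta^-)<q+\Delta-5s .$$
On this event (i) never holds, so any stop is caused by (ii).

Put $G_b=\psi(F_b(\theta))+\psi(F_b(\theta^-))$ and take $t$ from Lemma 1. We claim that $G_i\ge G_{i^*}+s$ for all $i\ne i^*$ at a stop.

- If $\theta<t$, then $F_{i^*}(\theta)\le q-\Delta$. So $G_{i^*}=2(q-\Delta)$ and $i^*$ is the exceptional arm in (ii). Every other arm has $F_i(\theta)>q-\Delta+s$.
- If $\theta>t$, then $F_i(\theta^-)\ge q+\Delta$ for all $i\ne i^*$. This forces $c=i^*$, and so $G_i=2(q+\Delta)\ge G_{i^*}+s$.
- If $\theta=t$, then
$$G_i-G_{i^*}=\big[q+\Delta-\psi(F_{i^*}(t))\big]+\big[\psi(F_i(t^-))-(q-\Delta)\big].$$
Both brackets are nonnegative, and by Lemma 1 one of them is at least $\Delta$.

The noisy version of each difference has error at most $4s/5$, so the output at a stop is $i^*$. By (7), the total error probability is at most
$$2s+(1-R_0/R)(1-1/K).$$

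Choose $R_0/R$ slightly above $1-(\delta-2s)K/(K-1)$, with $R$ large enough that $R_0\le R-K$. The error probability is then at most $\delta$. The number of pulls is at most $Kn_0+R_0n_1$, and
$$\lim_{\rho\to0}\rho\,(Kn_0+R_0n_1)=\frac{R_0/R}{2(1-s)(2\Delta-12s)}.$$
Letting $R_0/R$ decrease to its lower limit and then $s\to0$ completes the proof. ∎

## VI. Discussion and Future Directions

The support-free bound (1) depends on joint access to the rewards of different arms. Without that access, approximately private identification costs nearly as much as estimation on finite supports, and order $1/(\Delta\rho)$ on infinite ones. Our bounds are minimax over $\mathcal C_\Delta$, and our algorithms, unlike those of [1], are given $\Delta$. The lower bounds are information-theoretic, so they do not exclude emulating the curator by cryptography.

*Open problems.* A factor $\log(1/\rho)$ remains between the privacy terms in (6). Any improvement of (5) would narrow it through Theorem 3. For $K>2$ and fixed $\delta$, the two constants in Theorem 4 differ by less than $\delta/(4\Delta)$, and we do not know the exact value.

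## Appendix A: Proof of Theorem 1

We may assume that $\mathcal Y$ is finite. Put $N=2L$.

We use the standard product structure of protocols [14]. There are a measure $\mu$ on transcripts and nonnegative functions $A_x,B_y$ such that
$$dP_{x,y}=A_xB_y\,d\mu .$$
To see this, note that the conditional law of a message, given the earlier ones, depends only on the sender's input. Take its density with respect to the average of these laws over the sender's finitely many inputs. Let $\mu$ be the measure on finite transcripts generated by the averaged laws. Then $A_x$ and $B_y$ are the products of Alice's and Bob's densities. All integrals and norms below refer to $\mu$.

Call a family $(g_z)_{z\in\mathcal Y^N}$ of nonnegative functions *$C$-dominated* if $\int g_z\le1$ and, for each coordinate $i$,
$$g_z\le C\,\pi_{i,z_{-i}},$$
where $\pi_{i,z_{-i}}$ is a probability density that does not depend on $z_i$.

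### A. Truncation

**Lemma 3.** *There are functions $0\le\tilde A_x\le A_x$ and $0\le\tilde B_y\le B_y$ such that the family $(\tilde A_x\tilde B_y)_{(x,y)\in\mathcal Y^N}$ is $C$-dominated and, for all $x,y$,*
$$\int(A_xB_y-\tilde A_x\tilde B_y)\le2L\rho .$$

*Proof.* Fix any element of $\mathcal Y$, and let $x^{(i)}$ be $x$ with coordinate $i$ replaced by that element. Define
$$\tilde A_x=\min\{A_x,CA_{x^{(1)}},\dots,CA_{x^{(L)}}\},$$
and define $\tilde B_y$ in the same way. Then $\tilde A_x\tilde B_y\le CA_{x^{(i)}}B_y$, and $A_{x^{(i)}}B_y$ is a probability density that does not depend on $x_i$. The same holds for Bob's coordinates, so the family is $C$-dominated. Moreover,
$$A_xB_y-\tilde A_x\tilde B_y\le\sum_{i=1}^L(A_xB_y-CA_{x^{(i)}}B_y)_++\sum_{i=1}^L(A_xB_y-CA_xB_{y^{(i)}})_+ .$$
Each of these $2L$ terms has integral at most $\rho$, by privacy applied to the event on which the term is positive. ∎

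### B. Averaging on a Homogeneous Set

Let $\operatorname{twr}_1(z)=z$ and $\operatorname{twr}_{k+1}(z)=2^{\operatorname{twr}_k(z)}$. We use the Erdős–Rado theorem [16] in the form stated in [10]. If $M>k\ge2$ and the $k$-subsets of a set of size at least $\operatorname{twr}_k(3M\chi\log_2\chi)$ are colored with $\chi\ge2$ colors, then some $M$-element subset has all its $k$-subsets of one color.

**Lemma 4.** *Let $g^+$ and $g^-$ be $C$-dominated families, let $m\ge1$ be an integer, and put $\chi=(m+1)^{2N}$. Suppose that*
$$|\mathcal Y|\ge\operatorname{twr}_{N+1}(6Nm\chi\log_2\chi).\tag{8}$$
*Then there are $m$-element sets $J_1<\dots<J_{2N}$ in $\mathcal Y$ with the following property. For $g\in\{g^+,g^-\}$ and $j_1<\dots<j_N$, the average $\bar g_{j_1,\dots,j_N}$ of $g_z$ over $z\in J_{j_1}\times\dots\times J_{j_N}$ satisfies*
$$\|\bar g_{j_1,\dots,j_N}-\bar g_{1,\dots,N}\|_1\le2N\sqrt{C/m}.$$

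*Proof.* We color each set $\{w_1<\dots<w_{N+1}\}\subseteq\mathcal Y$. For $1\le i\le N$, let $z$ and $z'$ be the increasing tuples obtained by deleting $w_{i+1}$ and $w_i$, respectively. They differ only in coordinate $i$. For each of the two families, domination gives
$$\kappa=\int\frac{g_zg_{z'}}{\pi_{i,z_{-i}}}\in[0,C],$$
with the convention $0/0=0$. The color records $\lfloor m\kappa/C\rfloor$ for every $i$ and both families, so there are at most $\chi$ colors. By (8), some subset of size $2Nm$ is monochromatic. Split it into consecutive blocks $J_1<\dots<J_{2N}$.

Fix a family $g$ and two increasing index tuples $j,j'$ that differ only in coordinate $i$. Fix $z_k\in J_{j_k}$ for each $k\ne i$, and write $\pi=\pi_{i,z_{-i}}$. For $u\in J_{j_i}\cup J_{j_i'}$, let $g_u$ be $g_z$ with $z_i=u$, and put $\kappa(u,v)=\int g_ug_v/\pi$.

If $u\ne v$, these two points occupy positions $i$ and $i+1$ in the set $\{u,v\}\cup\{z_k:k\neq i\}$. All such sets have the same color. Hence there is $\kappa_0\ge0$ with
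$$\kappa_0\le\kappa(u,v)\le\kappa_0+C/m\qquad(u\ne v).$$
Also $\kappa(u,u)\le C$.

Let $\tau_u=1$ on $J_{j_i}$ and $\tau_u=-1$ on $J_{j'_i}$, and set $D=m^{-1}\sum_u\tau_ug_u$. By Cauchy–Schwarz and $\sum_u\tau_u=0$,
$$\|D\|_1^2\le\int\frac{D^2}{\pi}=\frac1{m^2}\sum_{u,v}\tau_u\tau_v\big(\kappa(u,v)-\kappa_0\big)\le\frac{2mC+2m^2(C/m)}{m^2}=\frac{4C}m .$$
In the last inequality, the $2m$ diagonal terms are at most $C$ each. The other terms within a block are at most $C/m$ each, and terms across blocks are nonpositive. Averaging over $z_{-i}$ gives
$$\|\bar g_j-\bar g_{j'}\|_1\le2\sqrt{C/m}.$$

Finally, move from $(j_1,\dots,j_N)$ to $(1,\dots,N)$ by replacing $j_1$ with $1$, then $j_2$ with $2$, and so on. Every intermediate tuple is increasing, so the triangle inequality proves the lemma. ∎

### C. Cut and Paste

Let $m=\lceil2^{24}CL^2\eta^{-8}\rceil$. The $\log^*$ of the right side of (8) is at most $2L+\log^*(CL/\eta)+O(1)$. Thus (2) implies (8) for a suitable $c_0$. Apply Lemma 4 to
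$$g^+_{(x,y)}=\tilde A_x\tilde B_y,\qquad g^-_{(x,y)}=\tilde A_y\tilde B_x ,$$
both of which are $C$-dominated by Lemma 3.

For $a=1,2,3,4$, let $\sigma_a$ be uniform on $J_{(a-1)L+1}\times\dots\times J_{aL}$. The supports of $\sigma_1$ and $\sigma_2$ are ordered as the theorem requires. Define
$$\lambda_{ab}=\big(\mathbb E_{x\sim\sigma_a}\tilde A_x\big)\big(\mathbb E_{y\sim\sigma_b}\tilde B_y\big),\qquad f_{ab}=\sqrt{\lambda_{ab}} .$$
Then $\|f_{ab}\|_2\le1$.

Put $\xi=\eta^2/32$, so that $2N\sqrt{C/m}\le\xi^2$. Since $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|$, Lemma 4 gives
$$\|f_{ab}-f_{12}\|_2\le\xi\quad(a<b),\qquad\|f_{ab}-f_{21}\|_2\le\xi\quad(a>b).\tag{9}$$

The product form of $\lambda_{ab}$ gives the pointwise identities $f_{12}f_{34}=f_{14}f_{32}$ and $f_{21}f_{43}=f_{23}f_{41}$. Combining them with (9),
$$\|f_{12}\|_2^2\le\langle f_{12},f_{34}\rangle+\xi=\langle f_{14},f_{32}\rangle+\xi\le\langle f_{12},f_{21}\rangle+3\xi,$$
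$$\|f_{21}\|_2^2\le\langle f_{21},f_{43}\rangle+\xi=\langle f_{23},f_{41}\rangle+\xi\le\langle f_{12},f_{21}\rangle+3\xi .$$
Adding these yields $\|f_{12}-f_{21}\|_2^2\le6\xi$. Hence
$$\|\lambda_{12}-\lambda_{21}\|_1\le\|f_{12}-f_{21}\|_2\,\|f_{12}+f_{21}\|_2\le2\sqrt{6\xi}\le\eta .$$
By Lemma 3, every event $E$ satisfies
$$P_{\sigma_1,\sigma_2}(E)\le\int_E\lambda_{12}+2L\rho\le\int_E\lambda_{21}+2L\rho+\eta\le P_{\sigma_2,\sigma_1}(E)+2L\rho+\eta .$$
This proves Theorem 1. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $t=\inf_{0\le u<\Delta}F_{i^*}^{-1}(q-u)$, which is finite because $q>\Delta$. By monotonicity and Definition 1,
$$F_i^{-1}(q+u)\le t\le F_{i^*}^{-1}(q-u)\qquad(0\le u<\Delta,\ i\ne i^*).$$
Thus $F_i(t)\ge q+u$ and $F_{i^*}(t^-)\le q-u$. Letting $u\uparrow\Delta$ proves the first claim. If $F_{i^*}(t)\ge q$, uniqueness of the best arm gives $F_i^{-1}(q)<F_{i^*}^{-1}(q)\le t$, and so $F_i(t^-)\ge q$. ∎

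*Proof of Lemma 2.* (a) Sort the $n-1$ unchanged samples as $Y_1\le\dots\le Y_{n-1}$. After the remaining sample is inserted, $Y_j$ has rank $j$ or $j+1$. So in both samples the order statistics of ranks $j_1,\dots,j_2$ include $Y_{j_1},\dots,Y_{j_2-1}$, which is all of them but one.

(b) An interior point of the slice has empirical values $\hat F(\theta)>p_1$ and $\hat F(\theta^-)<p_2$. The claim follows from the DKW inequality $\mathbb P(\|\hat F-F\|_\infty>s)\le2e^{-2ns^2}$ [17]. ∎
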